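# On a direct proof of the strong uniqueness of highly sparse representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen proved that if $\ell^1$ minimization uniquely recovers every expansion with at most $m$ terms from a dictionary, then so does the minimization of any admissible sparsity measure. We obtain this theorem by summing one scalar estimate over the coordinates. The proof needs no triangle inequality for the sparsity measure, no null space criterion for it, and no comparison of growth functions. With one line changed, it also covers some non-monotone measures, for which that comparison is false. We show that it then covers every separable measure for which the theorem holds.

## 1 Introduction

A signal has many expansions in a redundant dictionary, and the one selected as sparsest usually depends on how sparsity is measured. Gribonval and Nielsen [6, 7] showed that this dependence disappears for signals with a very short expansion. This note gives a simpler proof of their theorem.

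A **dictionary** is an $N\times K$ matrix $\mathbf D$ whose columns, the atoms, are unit vectors spanning $\mathbb R^N$ or $\mathbb C^N$. Everything below holds over either field. Given $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$, write $\|x\|_f:=\sum_k f(|x_k|)$. As in [6], $f$ is an **admissible sparsity measure** if it is non-decreasing and not identically zero, and $f(u)/u$ is non-increasing for $u>0$. The functions $u^p$, $0\le p\le1$, with $0^0=0$, are admissible. For $p=0$ we get the number $\|x\|_0$ of nonzero entries.

We say that $f$ **recovers the $m$-sparse expansions** from $\mathbf D$ if

$$\|x\|_0\le m,\quad \mathbf Dx'=\mathbf Dx,\quad x'\ne x\qquad\Longrightarrow\qquad \|x'\|_f>\|x\|_f. \tag{1}$$

In other words, each such $x$ is the unique $f$-sparsest representation of $\mathbf Dx$. The main result of [6] reads as follows.

**Theorem 1 (Gribonval and Nielsen).** *If the $\ell^1$ norm recovers the $m$-sparse expansions from $\mathbf D$, then so does every admissible sparsity measure, and in particular every $\ell^p$ measure with $0\le p\le 1$.*

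The original proof starts from the null space property for $\ell^1$, which goes back to [3, 5], and takes three further steps.

1. It establishes the triangle inequality for $\|\cdot\|_f$.
2. It deduces that (1) holds when the growth function $\theta_f(m,z):=\max_{\operatorname{card}(I)\le m}\sum_{k\in I}f(|z_k|)/\|z\|_f$ is less than $1/2$ for every nonzero $z\in\operatorname{Ker}(\mathbf D)$.
3. It locates the maximum at the $m$ largest entries of $z$ and proves $\theta_f\le\theta_1$, where $\theta_1$ corresponds to $f(u)=u$.

Later accounts of the $\ell^p$ case also rest on a null space criterion for each measure; see [4, Chapter 4], [2] and [9, Theorems 5.5 and 5.6]. The shortest form of step 3 that we know is in Zhang and Zhang [11, proof of Proposition 2], who compare $f$ with a linear function at the $(m+1)$-th largest modulus of the entries of $z$. It leaves steps 1 and 2 to be done. Tran and Webster [10] treat concave symmetric penalties, which need not be separable, by a longer argument based on thresholding and majorization.

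We keep the null space property for $\ell^1$ and the threshold $t$ used in [11], and replace the three steps by a count. When $x$ moves to $x+z$, a coordinate outside the support gains $t$ and a coordinate inside it loses at most $t$, up to an error which is *the same in both cases*. Hence only the size of the support matters.

Section 2 records the elementary property of admissible measures that we need. Section 3 proves Theorem 1, then its extension to composed measures, then a converse. The proof of Theorem 1 consists of Lemma 1 and Section 3.1 alone, and no proof below relies on a cited result.

## 2 A slope condition

The following lemma restates the usual two-sided bound for quasi-concave functions, familiar from interpolation theory [1].

**Lemma 1.** *Every admissible $f$ satisfies the **slope condition***

$$f(u)>0\quad\text{and}\quad |f(u)-f(v)|\le\frac{f(u)}{u}\,|u-v|\qquad\text{for all } u>0,\ v\ge0. \tag{2}$$

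*Proof.* By the two monotonicity assumptions, $f(v)$ lies between $f(u)$ and $vf(u)/u$. This gives the second inequality, and shows that $f(u)=0$ would force $f\equiv0$. ∎

The slope condition is strictly weaker than admissibility. It does not even imply the comparison $\theta_f\le\theta_1$ of step 3.

*Example 1.* Let $f(0)=0$ and $f(u)=1+1/(1+u)$ for $u>0$, so that $f$ is decreasing on $(0,\infty)$. For $u,v>0$,

$$|f(u)-f(v)|=\frac{|u-v|}{(1+u)(1+v)}\le\frac{f(u)}u\,|u-v|,$$

and for $v=0$ the two sides of the bound in (2) are equal. Thus (2) holds. However, $z=(2,2,2,2,2,1)$ gives $\theta_f(1,z)=9/49>2/11=\theta_1(1,z)$.

## 3 Transfer of uniqueness between sparsity measures

Besides Theorem 1, the argument yields two more results. The first is the general form of the theorem given in [6, Theorem 3]. Its hypothesis is understood to include uniqueness, as in Section 3.2 of that paper.

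**Theorem 2 (Gribonval and Nielsen).** *Let $f$ and $g$ be admissible. If $f$ recovers the $m$-sparse expansions from $\mathbf D$, then so does $g\circ f$.*

The second determines how far admissibility can be weakened. Non-monotone measures have been considered before, for instance in [8], but to our knowledge this characterization is new.

**Theorem 3.** *For $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$, the following are equivalent.*

1. *The slope condition (2) holds.*
2. *For every $\mathbf D$ and $m$, if the $\ell^1$ norm recovers the $m$-sparse expansions from $\mathbf D$, then so does $f$.*

### 3.1 Proof of Theorem 1

Let $\|x\|_0\le m$, $\mathbf Dx'=\mathbf Dx$ and $z:=x'-x\neq0$. Number the atoms so that $|z_1|\ge\dots\ge|z_K|$, and let $h$ be $z$ with the entries after the $m$-th set to zero. Since $h$ and $h-z$ are distinct representations of one signal, the hypothesis gives

$$\sum_{k\le m}|z_k|<\sum_{k>m}|z_k|. \tag{3}$$

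In particular $m<K$ and $t:=|z_{m+1}|>0$. Multiply $f$ by a positive constant so that $f(t)=t$. Then $f(u)\le u$ for $u\ge t$, so (2) gives

$$|f(u)-f(v)|\le|u-v|\qquad\text{for } u\ge t,\ v\ge0. \tag{4}$$

With $e_k:=\big||z_k|-t\big|$, we claim that

$$f(|x'_k|)-f(|x_k|)\ \ge\ \begin{cases}\phantom{-}t-e_k&\text{if }x_k=0,\\ -t-e_k&\text{if }x_k\ne0.\end{cases} \tag{5}$$

The first line follows from (4) with $u=t$ and $v=|z_k|$. For the second, put $u=|x_k|$ and $v=|x'_k|$. If $u\ge t$, then (4) gives $f(u)-f(v)\le|z_k|\le t+e_k$. If $u<t$, then $f(u)-f(v)\le f(t)=t$.

Now sum (5) over $k$. The term $-t$ occurs at most $m$ times, and the total does not depend on where it occurs. Therefore

$$\|x'\|_f-\|x\|_f\ \ge\ \sum_{k>m}(t-e_k)-\sum_{k\le m}(t+e_k)\ =\ \sum_{k>m}|z_k|-\sum_{k\le m}|z_k|\ >\ 0. \qquad\blacksquare$$

### 3.2 Proof of Theorem 2

Take $x,x',z,h$ as above, with the same numbering, and put

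$$u_k=f(|x_k|),\qquad v_k=f(|x'_k|),\qquad d_k=f(|z_k|).$$

These nonnegative numbers have three properties.

- The $d_k$ are non-increasing, and $\sum_{k\le m}d_k<\sum_{k>m}d_k$ by the hypothesis applied to $h$ and $h-z$.
- If $x_k=0$, then $u_k=0$ and $v_k=d_k$.
- We have $|u_k-v_k|\le d_k$. This is clear if $z_k=0$. If $|x_k|\le|z_k|$, then $u_k-v_k\le u_k\le d_k$. If $|x_k|>|z_k|>0$, then (2) gives $u_k-v_k\le |z_k|\,f(|x_k|)/|x_k|\le d_k$. The bound on $v_k-u_k$ is symmetric.

Section 3.1 used only these properties of the numbers $|x_k|,|x'_k|,|z_k|$. It therefore applies to $u_k,v_k,d_k$, with $g$ in place of $f$, and gives $\sum_kg(v_k)>\sum_kg(u_k)$. ∎

### 3.3 Proof of Theorem 3

*Sufficiency.* Assume (2) and follow Section 3.1. Once $f(t)=t$, condition (2) at the point $t$ gives $f(u)\le u$ for $u\ge t$, so (4) still holds. Only the case $u<t$ of (5) needs another justification. If $v\ge t$, use (4) with $u$ and $v$ exchanged. If $v<t$, use (4) to compare both values with $f(t)$. Since $|z_k|\le u+v$, this gives

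$$f(u)-f(v)\le(t-u)+(t-v)\le 2t-|z_k|\le t+e_k.$$

*Necessity.* Given $\alpha,\beta>0$ and integers $m,q\ge2$, we first build a dictionary whose kernel is spanned by

$$z=(\underbrace{\alpha,\dots,\alpha}_{m},\underbrace{\beta,\dots,\beta}_{q}).$$

Let $p_1,\dots,p_m$ be unit vectors which span $\mathbb R^{m-1}$ and sum to zero, such as the vertices of a regular simplex. Choose $r_1,\dots,r_q\in\mathbb R^{q-1}$ in the same way, and choose $\sigma,\tau\in(0,1)$ with $m\alpha\sigma=q\beta\tau$. The atoms are the unit vectors

$$\big(\sqrt{1-\sigma^2}\,p_i,\ 0,\ \sigma\big),\quad 1\le i\le m,\qquad\qquad \big(0,\ \sqrt{1-\tau^2}\,r_j,\ -\tau\big),\quad 1\le j\le q,$$

in dimension $m+q-1$. The first $m$ sum to $(0,0,m\sigma)$, so the span contains the last basis vector and hence the whole space. The kernel is thus a line, and it contains $z$ by the choice of $\sigma$ and $\tau$.

Suppose that the $m$ largest entries of $z$ have a smaller sum than the others. If $x$ has support $I$ with $\operatorname{card}(I)\le m$, and $\lambda\ne0$, then

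$$\|x+\lambda z\|_1-\|x\|_1\ge|\lambda|\Big(\sum_{k\notin I}z_k-\sum_{k\in I}z_k\Big)>0.$$

So the $\ell^1$ norm recovers the $m$-sparse expansions, and by assumption so does $f$. Applying (1) to $h=(\alpha,\dots,\alpha,0,\dots,0)$ and $h-z$ gives

$$m\,f(\alpha)<q\,f(\beta). \tag{6}$$

Now fix $0<a<b$. We use (6) twice.

- Take $(\alpha,\beta)=(b,a)$, and let $q$ be the least integer greater than $mb/a$. Then $mb<qa$, so (6) applies. It shows that $f(a)>0$ and, as $m\to\infty$, that $f(b)\le(b/a)f(a)$.
- Take $(\alpha,\beta)=(a,b)$, and let $q$ be the least integer greater than $m(2-a/b)$. Then $q>m$, the $m$ largest entries sum to $mb$, and the others sum to $ma+(q-m)b>mb$. As $m\to\infty$, (6) gives $f(a)\le(2-a/b)f(b)$.

Together these bounds give

$$|f(a)-f(b)|\le\frac{f(b)}b\,(b-a)\le\frac{f(a)}a\,(b-a).$$

This proves (2) for distinct positive $u,v$. The cases $v=u$ and $v=0$ are immediate. ∎

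## 4 Conclusion and perspectives

The theorem of Gribonval and Nielsen follows by summing the scalar estimate (5). The earlier proof was already elementary, and the gain lies in the removal of its intermediate results. Example 1 and Theorem 3 show that the comparison of growth functions is stronger than uniqueness requires, whereas the slope condition is exactly what it requires.

The proof is also quantitative. Undoing the normalization in Section 3.1 gives

$$\|x'\|_f-\|x\|_f\ \ge\ \frac{f(t)}{t}\Big(\sum_{k>m}|z_k|-\sum_{k\le m}|z_k|\Big),\qquad t=|z_{m+1}|,$$

so the margin in the $\ell^1$ null space property passes to $f$ with an explicit factor. Like [6], this note deals with exactly sparse signals and noise-free data. We have not examined which of the measures in Theorem 3 also inherit the stability of $\ell^1$ minimization.
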